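\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\df}{def}

\title[The spectrum of reverse circulant matrices]{Universality in total variation of the spectrum of reverse circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the joint law of all the eigenvalues of an $n\times n$ reverse circulant matrix with i.i.d.\ entries is within $n^{-c}$, in total variation, of the law obtained from Gaussian entries adjusted to the same sample mean and sample variance. We assume that the entries have a finite moment of some order above $8/3$, and that more than half of their mass has a continuous density. Neither $8/3$ nor one half can be lowered. Under these assumptions we deduce Poisson local statistics, the law of the smallest gap and, if the fourth moment is finite, a central limit theorem for every square integrable test function.
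\end{abstract}

\maketitle

\section{Introduction and main results}

Suppose $A_n$ is a random symmetric matrix with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. A universality theorem usually selects one statistic of the eigenvalues, such as a linear statistic
\[
\Tr\phi(A_n)=\sum_{k=1}^n\phi(\lambda_k),
\]
and shows that its limit law depends on the entries through a few parameters only. One can ask instead for a theorem which covers all statistics at once, that is, for a comparison of the law of $(\lambda_1,\dots,\lambda_n)$ with a Gaussian model in total variation. We prove such a theorem for reverse circulant matrices.

The limiting spectral distribution of these matrices is $\mu(dt)=|t|e^{-t^2}dt$, see \cite{BM}. Adhikari and Saha proved central limit theorems for traces of even powers when the entries are Gaussian \cite{AS17} or smooth functions of Gaussian variables \cite{AS18}. Maurya and Saha \cite{MS} allowed independent entries with bounded moments of all orders and even polynomial test functions; for other patterns, see \cite{KMS}. In \cite{MS} the law of the entries affects the limiting covariance only through a term of rank one, which can be traced to the fluctuation of the sample variance. The present article grew out of the question whether the spectrum remembers anything more than the sample mean and variance.

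The same question arises in time series analysis, since the squared eigenvalues are the periodogram ordinates of the entries. For additive functionals and the empirical process of these ordinates, see \cite{CH,KM,FS,Fay}, and for their extremes, see \cite{DM,BMM}. Davis and Mikosch \cite{DM} mention the empirical observation that many functionals of the ordinates behave as they do for an exponential sample. These works treat particular statistics or a fixed number of frequencies. We know of no earlier comparison of the whole spectrum for non-Gaussian entries.

For an input vector $x=(x_1,\dots,x_n)$, the reverse circulant matrix is
\[
RC_n(x)=\frac1{\sqrt n}\begin{pmatrix}
x_1&x_2&\cdots&x_n\\
x_2&x_3&\cdots&x_1\\
\vdots&\vdots&&\vdots\\
x_n&x_1&\cdots&x_{n-1}
\end{pmatrix}.
\]
Put $m=\lfloor (n-1)/2\rfloor$ and, for $1\le k\le m$,
\[
z_0=\frac1{\sqrt n}\sum_jx_j,\qquad z_*=\frac1{\sqrt n}\sum_j(-1)^{j-1}x_j,\qquad
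z_k=\sqrt{\frac2n}\sum_jx_je^{2\pi i(j-1)k/n}.
\]
The coordinate $z_*$ is to be omitted everywhere when $n$ is odd. These are orthonormal coordinates on $\R^n$, with $z_k\in\mathbb C=\R^2$. With $I_k=|z_k|^2/2$, the eigenvalues of $RC_n(x)$ are $z_0$, $z_*$ and $\pm\sqrt{I_k}$. Let $\Lambda(x)$ be the vector of ordered eigenvalues. It is a function of
\[
S(x)=(z_0,z_*,I_{(1)},\dots,I_{(m)}),\qquad I_{(1)}\ge\cdots\ge I_{(m)}.
\]

Let $\bar x$ be the sample mean and $\rho(x)=\frac1{n-1}\sum_j(x_j-\bar x)^2$ the sample variance. Take a standard Gaussian vector $g$ independent of $x$, and define
\[
x^*=\bar x\one+\sqrt{\rho(x)/\rho(g)}\,(g-\bar g\one).
\]
Thus $x^*$ has the same sample mean and variance as $x$. The numbers $I_k(x^*)$ are a common multiple of the independent standard exponential variables $I_k(g)$.

Our first result says that the spectrum cannot tell $x$ from $x^*$.

\begin{theorem}\label{thm:main}
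Suppose $\{x_i\}_{i\ge1}$ are i.i.d.\ and satisfy the following conditions.
\begin{enumerate}
\item[(C1)] $\E|x_1|^p<\infty$ for some $p>8/3$.
\item[(C2)] There is a continuous $f\ge0$ with $\int f>1/2$ such that $\Prob(x_1\in A)\ge\int_Af$ for all Borel sets $A$.
\end{enumerate}
Then there is $c>0$ such that, for all large $n$,
\[
\dtv\big(\Lambda(x),\Lambda(x^*)\big)\le\dtv\big(S(x),S(x^*)\big)\le n^{-c}.
\]
\end{theorem}

Condition (C2) holds for every law with an almost everywhere continuous density, such as the uniform and exponential laws. It also permits atoms. No moments have to match those of a Gaussian. Our second result shows that both constants in the assumptions are the right ones.

\begin{theorem}\label{thm:sharp}
Suppose $\{x_i\}_{i\ge1}$ are i.i.d.\ and not constant.
\begin{enumerate}
\item[(i)] If the atoms of $x_1$ have total mass greater than $1/2$, then $\dtv(\Lambda(x),\Lambda(x^*))\to1$.
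\item[(ii)] If $x_1$ is symmetric, $\E x_1^2<\infty$ and $t^{8/3}\Prob(|x_1|>t)\to\infty$, then $\dtv(\Lambda(x),\Lambda(x^*))\to1$ along odd $n$.
\end{enumerate}
\end{theorem}

For example, let each entry be Gaussian with probability $\theta$ and a random sign otherwise. Then the distance tends to $0$ for $\theta>1/2$ and to $1$ for $\theta<1/2$. We do not decide the boundary cases $\theta=1/2$ and $p=8/3$.

Theorem \ref{thm:main} reduces questions about the spectrum to questions about an exponential sample. We record three consequences.

\begin{corollary}\label{cor}
In addition to the assumptions of Theorem \ref{thm:main}, let $\E x_1=0$ and $\E x_1^2=1$.
\begin{enumerate}
\item[(i)] The law of $(I_{(\ell)}/\sum_kI_k)_{\ell\le m}$ is within $n^{-c}$ in total variation of its law for an i.i.d.\ exponential sample.
\item[(ii)] For $t\ne0$, the point process $\sum_k\delta_{n(\lambda_k-t)}$ converges to a Poisson process of intensity $|t|e^{-t^2}$. Moreover, for $s\ge0$,
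\[
\Prob\big(n^2\min_{k}(\lambda_k-\lambda_{k+1})>s\big)\to\exp\big(-s\sqrt{\pi/128}\big).
\]
\item[(iii)] Suppose $\E x_1^4<\infty$ and $\phi:\R\to\R$ is a Borel function in $L^2(\mu)$. Let $h(s)=\phi(\sqrt s)+\phi(-\sqrt s)$ and let $\zeta$ be standard exponential. Then
\[
\frac{\Tr\phi(RC_n)-n\int\phi\,d\mu}{\sqrt n}\stackrel d\longrightarrow
N\Big(0,\ \frac12\Var h(\zeta)+\frac{\E x_1^4-3}4\Cov(h(\zeta),\zeta)^2\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Under (C1) and (C2), part (i) proves the observation in \cite{DM} for all symmetric scale invariant functionals at once. For even polynomials, the variance in (iii) agrees with \cite[Theorem 1]{MS}, provided the factor $2-\one_{\{s=0\}}$ printed there is replaced by $2$. For instance, Gaussian entries and $\phi(t)=t^4$ give $2\Var(\zeta^2)=40$.
\end{remark}

In Section \ref{sec:main} we prove a local law and deduce Theorem \ref{thm:main} from two lemmas. The first lemma, proved in Section \ref{sec:lip}, compares Lipschitz functions of the spectrum. The second, proved in Section \ref{sec:grad}, says that the spectrum has, up to a negligible error, a density whose gradient has total mass $n^{o(1)}$. It rests on two observations. Randomizing the phases of the $z_k$ makes the law of $x$ essentially smooth, even if almost half of the entries are frozen. Symmetry in the $|z_k|$ then forces the gradient of the density to be close to a piecewise polynomial, so that few test functions control it. Section \ref{sec:rest} contains the remaining proofs.

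Combining a local law, a short diffusion and a comparison argument is the familiar strategy for Wigner matrices \cite{EY}. That forgetting labels can bring a law close to a product law was shown, for independent non-identical variables, by Han and Niles-Weed \cite{HN}. Other borrowed ideas are credited where they are used.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Constants $c,C$ do not depend on $n$, and $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\eps>0$ we have $|X|\le n^\eps Y$ w.o.p. All such estimates are uniform in the indices, so polynomially many of them can be combined.

We start with two reductions. We may take $p\le3$. Fix $c_0\in(0,1/24)$ with $p(3/8-c_0)>1$, and put
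\[
L=n^{3/8-c_0},\qquad \tau=L/\sqrt n=n^{-1/8-c_0}.
\]
Conditioning on $\max_j|x_j|\le L$ changes the laws of $x$ and $x^*$ by at most $CnL^{-p}\le n^{-c}$. An increasing affine map of the entries does not change $\dtv(S(x),S(x^*))$. So, until the end of Section \ref{sec:grad}, the entries are i.i.d.\ with a law depending on $n$, and
\begin{equation}\label{eq:mom}
\E x_j=0,\quad \E x_j^2=1,\quad |x_j|\le CL,\quad n\E|x_j|^d\le C_dL^d\quad(d\ge3).
\end{equation}

Next, we may assume that $f$ in (C2) has compact support. Choose $\delta>0$ such that $\int(f-\delta)_+=1-\beta$ with $0<\beta<1/2$. By uniform continuity, all small translates of $(f-\delta)_+$ lie below $f$. Hence we can write
\begin{equation}\label{eq:split}
x_j=a_j+\sigma\one_{\{j\notin B\}}\arctan\xi_j .
\end{equation}
Here $\sigma\asymp1$ is deterministic, the pairs $(a_j,\one_{\{j\in B\}})$ are i.i.d., $\Prob(j\in B)=\beta$, and $\xi$ is a standard Gaussian vector independent of $(a,B)$. In particular,
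\begin{equation}\label{eq:cramer}
|\E e^{isx_j}|\le\exp(-c\min\{s^2,1\}).
\end{equation}

\begin{definition}
Let $\gamma$ be the standard Gaussian measure on $\R^2$. A function $\psi\in C^2(\R^2)$, depending on $n$, is \emph{admissible} if
\[
|\psi(z)|\le C(1+|z|)^C,\qquad \int\psi^2d\gamma\le(\log n)^C/n,
\]
and its first two derivatives are bounded by $n^C(1+|z|)^C$. It has \emph{rank at least $d$} if it is orthogonal in $L^2(\gamma)$ to the polynomials of degree less than $d$.
\end{definition}

For a bounded function $h$ on $[0,\infty)$, and with $I=|z|^2/2$, put
\[
\psi[h](z)=h(I)-\int_0^\infty h(s)e^{-s}ds-(I-1)\int_0^\infty(s-1)h(s)e^{-s}ds .
\]
This function is radial and orthogonal to $1$ and $I$, so it has rank at least $4$. To a vector in $\R^n$ with sample variance $\rho$ we attach the measures
\[
N=\sum_{k=1}^m\delta_{I_k},\qquad \nu(ds)=m\rho^{-1}e^{-s/\rho}ds\quad\text{on }[0,\infty).
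\]

\begin{lemma}\label{lem:local}
The following hold for the vector $w=\sqrt t\,x+\sqrt{1-t}\,g$, uniformly in $t\in[0,1]$.
\begin{enumerate}
\item[(i)] W.o.p.\ $|z_0|,|z_*|,|z_1|,\dots,|z_m|\le\log n$. Also $\rho-1\prec\tau^2$.
\item[(ii)] If $\psi_1,\dots,\psi_m$ are admissible and have rank at least $d\ge0$, then
$\sum_k\psi_k(z_k)\prec1+\sqrt n\,\tau^d$.
\item[(iii)] If $h\in C^2[0,\infty)$ is supported in an interval $J\subset[0,\log^2n]$, $|h|\le1$ and $|h'|+|h''|\le n^C$, then $\int h\,d(N-\nu)\prec\sqrt{1+\nu(J)}$.
\item[(iv)] $\sup_J|N(J)-\nu(J)|/\sqrt{1+\nu(J)}\prec1$, where $J$ runs over all intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $w$ satisfy \eqref{eq:cramer} and the moment bounds in \eqref{eq:mom}. Bernstein's inequality gives the first part of (i). Rosenthal's inequality gives $\sum_j(w_j^2-1)\prec L^2$, and hence the second part.

For (ii) we use an Edgeworth expansion, as in \cite{CH,FS}. Fix $r$ and distinct $k_1,\dots,k_r$. Then $W=(z_{k_1},\dots,z_{k_r})$ equals $\sum_jw_jv_j$, where $\sum_jv_jv_j^T$ is the identity and $|v_j|\le C/\sqrt n$. Fix $R$. For $|\theta|\le1/\tau$, Taylor's formula shows that $\log\E e^{i\langle\theta,W\rangle}+|\theta|^2/2$ is a sum of homogeneous polynomials of degrees $3\le l<R$, with coefficients $O(\tau^l)$, and a remainder $O(\tau^R|\theta|^R)$. For $|\theta|>1/\tau$, \eqref{eq:cramer} bounds the characteristic function by $\exp(-c\min\{|\theta|^2,n\})$. Therefore
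\begin{equation}\label{eq:edge}
\sup_\theta\Big|\E e^{i\langle\theta,W\rangle}-e^{-|\theta|^2/2}\sum_{|\alpha|<R}c_\alpha(i\theta)^\alpha\Big|\le C\tau^R,
\qquad |c_\alpha|\le C\tau^{|\alpha|}.
\end{equation}

By (i), we may cut off each $\psi_k$ smoothly between $|z|=\log n$ and $|z|=2\log n$. Its Hermite coefficients of degree less than $d$ are then negligible, and each fixed power of $\psi_k$ has a Fourier transform of polynomially bounded $L^1$ norm. So \eqref{eq:edge} gives
\[
\E\prod_{l\le r}\psi_{k_l}(z_{k_l})^{b_l}=\sum_{|\alpha|<R}c_\alpha\prod_{l\le r}\int\psi_{k_l}^{b_l}\,\mathrm{He}_{\alpha_l}\,d\gamma+O(n^{C}\tau^R),
\]
where $\mathrm{He}_{\alpha_l}$ are the Hermite polynomials on $\R^2$ and the exponent $C$ does not depend on $R$. Distribute $\tau^{|\alpha|}$ among the factors. Up to powers of $\log n$, a factor with $b_l\ge2$ is at most $1/n$, and a factor with $b_l=1$ is at most $\tau^d/\sqrt n$. Now expand $\E(\sum_k\psi_k(z_k))^{2q}$, sum over the indices and take $R$ large. The result is at most $(\log n)^{C}(1+\sqrt n\tau^d)^{2q}$. Since $q$ is arbitrary, (ii) follows.

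For (iii), let $n_J=m\int_Je^{-s}ds$, so that $\nu(J)\asymp n_J$ w.o.p. The function $\psi[h]/\sqrt{1+n_J}$ is admissible and $\sqrt n\tau^4\le1$. Hence $\sum_k\psi[h](z_k)\prec\sqrt{1+n_J}$. Also $\sum_k(I_k-1)=m(\rho-1)+O_\prec(1)$, while expansion in $\rho$ gives
\[
\int h\,d\nu=m\int he^{-s}ds+m(\rho-1)\int(s-1)he^{-s}ds+O_\prec(\tau^4n_J).
\]
Since $\tau^4n_J\le\sqrt{n_J}$, this proves (iii). For (iv), bound the indicators of intervals from both sides by polynomially many functions which are smooth at scale $n^{-2}$. By (i), the region beyond $\frac12\log^2n$ can be ignored.
\end{proof}

\begin{definition}
Let $\mathcal G$ be the group of orthogonal maps of $\R^n$ which fix $z_0$ and $z_*$, and which permute $z_1,\dots,z_m$ and multiply them by complex numbers of modulus one. A function is \emph{invariant} if it is $\mathcal G$-invariant, that is, a function of $S$. By a \emph{sphere} we mean the set of vectors with a given sample mean and sample variance. We write $\nabla^\Sigma$ for the gradient along these spheres.
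\end{definition}

The theorem follows from the next two lemmas, which we prove afterwards.

\begin{lemma}\label{lem:lip}
There is $c_1>0$ such that $|\E\Phi(x)-\E\Phi(x^*)|\le n^{-c_1}$ for every continuous invariant $\Phi$ with $|\Phi|\le1$ whose restriction to each sphere is $1$-Lipschitz for the Euclidean distance.
\end{lemma}

\begin{lemma}\label{lem:grad}
There is a smooth, compactly supported, invariant function $u\ge0$ on $\R^n$ such that $\E F(x)-\int Fu$ is negligible, uniformly over invariant $F$ with $|F|\le1$, and
\[
\int|\nabla^\Sigma u|\le n^{o(1)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After averaging both laws over $\mathcal G$, it suffices to bound $\E F(x)-\E F(x^*)$ for smooth invariant $F$ with $|F|\le1$. Let $P_t$ act on each sphere as its heat semigroup. Then $P_tF$ is invariant. Given $x$, the vector $x^*$ is uniform on a sphere, so $\E P_tF(x^*)=\E F(x^*)$. Spheres have nonnegative Ricci curvature, so $|\nabla^\Sigma P_sF|\le(2s)^{-1/2}$ by \cite[Theorem 4.7.2]{BGL}. Integration by parts on each sphere and Lemma \ref{lem:grad} give
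\[
\Big|\int(P_tF-F)u\Big|\le\int_0^t\!\!\int|\nabla^\Sigma P_sF||\nabla^\Sigma u|\,ds\le\sqrt t\,n^{o(1)}.
\]
For $t\le1$, Lemma \ref{lem:lip} applies to $\frac12\sqrt t\,P_tF$. Therefore, up to a negligible error,
\[
|\E F(x)-\E F(x^*)|\le\sqrt t\,n^{o(1)}+2n^{-c_1}/\sqrt t .
\]
Taking $t=n^{-c_1}$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:lip}}\label{sec:lip}

Let $\eta=n^{-c_2}$, where $c_2\in(0,c_0)$ will be chosen at the end, and let $M=\eta^{-1/10}$. In this section the exponent in $\eta^{-C}$ is an absolute constant. Fix a smooth nondecreasing $h$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $0\le b\le\lceil\eta^{-1}\log^2n\rceil$ put
\[
h_b(s)=h(s/\eta-b),\qquad \psi_b=\frac{\psi[h_b]}{\sqrt{1+me^{-b\eta}}},\qquad Y_b=\sum_{k=1}^m\psi_b(z_k).
\]
Let $Y$ be the vector formed by $z_*$ and the $Y_b$. It does not change when a multiple of $\one$ is added to its argument.

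By Lemma \ref{lem:local}, there is a compact set $\mathcal H\subset\R^n$ which contains $x$ and $x^*$ w.o.p., and on which $\max_kI_k\le\log^2n$, $|z_*|\le2\log n$, $|\rho-1|\le n^{-1/4}$ and
\begin{equation}\label{eq:good}
|N(J)-\nu(J)|\le M\sqrt{1+\nu(J)}\quad\text{for all intervals }J.
\end{equation}
For $x^*$ we use here that \eqref{eq:good} is invariant under scaling.

\medskip\noindent\textbf{Step 1. The vector $Y$ nearly determines the spectrum.}
Let $v,v'\in\mathcal H$ lie on the same sphere, with $\|Y(v)-Y(v')\|_\infty\le\eta$. We claim that
\begin{equation}\label{eq:osc}
|\Phi(v)-\Phi(v')|\le\eta^{1/4}.
\end{equation}
Primes refer to $v'$. The measure $\nu$ is the same for both vectors, and we write $\nu_s=\nu[s,\infty)$. Since $|\sum I_k-\sum I_k'|=|z_*^2-z_*'^2|/2\le2\eta\log n$, we have
\begin{equation}\label{eq:steps}
\Big|\int h_b\,d(N-N')\Big|\le C\eta\sqrt{1+\nu_{b\eta}}.
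\end{equation}
We first show that, for all $\ell$,
\begin{equation}\label{eq:order}
|I_{(\ell)}-I'_{(\ell)}|\le CM^2\sqrt{\eta/\ell}.
\end{equation}
By symmetry we may suppose $s=I'_{(\ell)}<t=I_{(\ell)}$.

\noindent\textbf{Case I.} $\nu_s\le1/\eta$. Then $\ell\le C/\eta$ by \eqref{eq:good}. If $t-s>2\eta$, some interval $[b\eta,(b+1)\eta]$ lies in $[s,t]$. Then $\int h_b\,dN\ge\ell$ and $\int h_b\,dN'\le\ell-1$, contrary to \eqref{eq:steps}. So $t-s\le2\eta\le C\sqrt{\eta/\ell}$.

\noindent\textbf{Case II.} $\nu_s>1/\eta$. Then $\ell\le2\nu_s$. Choose $b$ with $s\in[b\eta,(b+1)\eta]$. The function $\one_{(s,\infty)}-h_b$ is an average of signed indicators of subintervals of $[b\eta,(b+1)\eta]$. Hence \eqref{eq:good} and \eqref{eq:steps} give
\[
N(s,t)\le N(s,\infty)-\ell\le N(s,\infty)-N'(s,\infty)\le CM\sqrt{\eta\nu_s}.
\]
By \eqref{eq:good} again, $\nu_s(1-e^{-(t-s)/\rho})=\nu(s,t)\le CM^2\sqrt{\eta\nu_s}$. Since $M^2\sqrt{\eta/\nu_s}=o(1)$, this gives \eqref{eq:order}.

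Now use $(\sqrt I-\sqrt{I'})^2\le\min\{|I-I'|,|I-I'|^2/I\}$. For $\ell\le m/4$ we have $I_{(\ell)}\ge1$. For $\ell>m/4$ the right side of \eqref{eq:order} is at most $\delta=CM^2\sqrt{\eta/n}$, and $N[0,s]\le Cns$ for $s\ge\delta$. Thus
\[
\sum_\ell\Big(\sqrt{I_{(\ell)}}-\sqrt{I'_{(\ell)}}\Big)^2\le CM^4\eta\log n+\sum_k\min\{\delta,\delta^2/I_k\}\le CM^4\eta\log n .
\]
Also $|z_*-z_*'|\le\eta$. So some point of the orbit $\mathcal Gv'$ is within $\eta^{1/4}$ of $v$, and \eqref{eq:osc} follows.

Let $\Sigma(v)=(\bar v,\rho(v))$ label the sphere of $v$, and define
\[
\Psi_0(\Sigma,y)=\min\Big\{1,\ \inf_{v\in\mathcal H:\,\Sigma(v)=\Sigma}\big(\Phi(v)+2\eta^{-1}\|y-Y(v)\|_\infty\big)\Big\}.
\]
This function is lower semicontinuous, bounded by $1$, and $2/\eta$-Lipschitz in $y$ for $\|\cdot\|_\infty$. Let $\Psi$ be its convolution in $y$ with a smooth product kernel supported in $\|y\|_\infty\le\eta^2$. The partial derivatives of $\Psi$ in $y$ up to order three are $O(\eta^{-6})$. By \eqref{eq:osc},
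\begin{equation}\label{eq:approx}
|\Phi(v)-\Psi(\Sigma(v),Y(v))|\le2\eta^{1/4}\qquad(v\in\mathcal H).
\end{equation}

\medskip\noindent\textbf{Step 2. Derivatives of $Y$.}
Let $w$ be as in Lemma \ref{lem:local}, and let $\partial_j$ be the derivative in the $j$-th entry. We have
\[
\partial_{j_1}\cdots\partial_{j_d}Y_b=\eta^{-d}n^{-d/2}\sum_k\tilde\psi_k(z_k),
\]
where $\tilde\psi_k$ is $\eta^d$ times a bounded combination of $d$-th derivatives of $\psi_b$. It is admissible and has rank at least $(4-d)_+$. Since $\tau\le n^{-1/8}$, Lemma \ref{lem:local}(ii) gives
\begin{equation}\label{eq:der}
\partial_{j_1}\cdots\partial_{j_d}Y_b(w)\prec(\eta^{-1}n^{-3/8})^d,\qquad 1\le d\le8.
\end{equation}
For $d=8$ this bound holds on all of $\R^n$, up to a power of $\log n$, by estimating each summand separately. As $L\eta^{-1}n^{-3/8}\le1$, Taylor's formula extends \eqref{eq:der} simultaneously to all $w'$ with $\|w'-w\|_1\le CL$. The same bounds are trivial for $z_*$.

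Put $\Xi(\cdot)=\Psi(\Sigma(x),Y(\cdot))$. At the points $w'$, its partial derivatives of order $1\le d\le3$ are therefore $O_\prec(\eta^{-C}n^{-3d/8})$. They are always at most $n^C(1+|w'|)^3$, so exceptional events contribute negligibly to the expectations below.

\medskip\noindent\textbf{Step 3. Interpolation.}
To keep $\Sigma(x)$ fixed, we use the exchangeability of $x$, in the spirit of Chatterjee \cite{Ch}. Gaussian integration by parts gives
\[
\frac d{dt}\E\,\Xi(w)=\frac12\E\big[t^{-1/2}\langle x,\nabla\Xi(w)\rangle-\Delta\Xi(w)\big].
\]
Let $D_{ij}=\partial_i-\partial_j$. Since $\sum_j\partial_j\Xi=0$,
\[
\langle x,\nabla\Xi\rangle=\frac1{2n}\sum_{i,j}(x_i-x_j)D_{ij}\Xi,\qquad \Delta\Xi=\frac1{2n}\sum_{i,j}D_{ij}^2\Xi .
\]
Exchanging $x_i$ and $x_j$ preserves $\Sigma(x)$ and the law of $(x,g)$, and moves $w$ by $-\sqrt t(x_i-x_j)(e_i-e_j)$. With $\mathcal E=\eta^{-C}n^{-9/8}\E|x_1|^3$, Taylor's formula yields
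\[
t^{-1/2}\E[(x_i-x_j)D_{ij}\Xi(w)]=\tfrac12\E[(x_i-x_j)^2D_{ij}^2\Xi(w)]+O(\mathcal E).
\]
For $i\ne j$ and $i'\ne j'$, a permutation moving at most four indices sends $(i,j)$ to $(i',j')$. Applying it to $x$, we can replace $(x_i-x_j)^2$ on the right by $(x_{i'}-x_{j'})^2$, at a further cost $O(\mathcal E)$. The average of the latter over $i'\ne j'$ is $2\rho(x)$. Hence
\[
\frac d{dt}\E\,\Xi(w)=\tfrac12\E[(\rho(x)-1)\Delta\Xi(w)]+O(n\mathcal E).
\]
By \eqref{eq:mom}, $n\mathcal E\le C\eta^{-C}n^{-3c_0}$. Also $(\rho(x)-1)\Delta\Xi\prec\tau^2\eta^{-C}n^{1/4}=\eta^{-C}n^{-2c_0}$. Integration in $t$ gives
\begin{equation}\label{eq:interp}
|\E\Psi(\Sigma(x),Y(x))-\E\Psi(\Sigma(x),Y(g))|\le\eta^{-C}n^{-c_0}.
\end{equation}

\medskip\noindent\textbf{Step 4. Rescaling.}
We have $Y(x^*)=Y(\lambda g)$ with $\lambda=\sqrt{\rho(x)/\rho(g)}=1+O_\prec(\tau^2)$. The function $\eta\,z\cdot\nabla\psi_b(z)$ is admissible and has rank at least $2$. So the derivative of $s\mapsto Y_b(sg)$ at $s=1$ is $O_\prec(\eta^{-1}\sqrt n\tau^2)$. For $s$ between $1$ and $\lambda$, only $O_\prec(1+me^{-b\eta})$ of the numbers $s^2I_k(g)$ exceed $b\eta$. So the second derivative there is $O_\prec(\eta^{-2}\sqrt n)$. It follows that
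\[
\|Y(x^*)-Y(g)\|_\infty\prec\eta^{-2}\sqrt n\,\tau^4=\eta^{-2}n^{-4c_0}.
\]
Since $\Sigma(x^*)=\Sigma(x)$, this bound, \eqref{eq:approx} and \eqref{eq:interp} give
\[
|\E\Phi(x)-\E\Phi(x^*)|\le5\eta^{1/4}+\eta^{-C}n^{-c_0}.
\]
Choosing $c_2$ small proves Lemma \ref{lem:lip}. \qed

\section{Proof of Lemma \ref{lem:grad}}\label{sec:grad}

We need three known results. For a function or vector field $Z$ of a standard Gaussian vector $G$, let $\|Z\|_{j,q}$ be the sum of the $L^q$ norms of the Hilbert--Schmidt norms of $Z,\nabla Z,\dots,\nabla^jZ$. For a vector field, put $\nabla^*Z=\langle G,Z\rangle-\dv Z$.

\begin{result}[Meyer's inequality, {\cite[Proposition 1.5.7]{Nu}}]\label{res:meyer}
For $1<q<\infty$ and $j\ge0$, we have $\|\nabla^*Z\|_{j,q}\le C_{j,q}\|Z\|_{j+1,q}$, with $C_{j,q}$ independent of the dimension.
\end{result}

\begin{result}[{\cite[Theorem 1.1]{RV15}}]\label{res:rv}
If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection on any $d$-dimensional subspace has density at most $(CK)^d$.
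\end{result}

\begin{result}[{\cite[Theorem 12.31]{FR}}]\label{res:rip}
Let $j_1,\dots,j_r$ be independent and uniform in $\{1,\dots,n\}$, with $r\ge Cs\log^4n$. With probability at least $1-n^{-\log^3n}$, every $v\in\mathbb C^n$ with at most $s$ nonzero discrete Fourier coefficients satisfies $\frac nr\sum_{l\le r}|v_{j_l}|^2\ge\frac12|v|^2$.
\end{result}

Define two random linear maps from $\R^n$ to $\R^m$ by
\[
(A^0v)_k=\operatorname{Im}\big(\overline{z_k(x)}z_k(v)\big),\qquad (A^1v)_k=\operatorname{Re}\big(\overline{z_k(x)}z_k(v)\big).
\]
Their norms are at most $\log n$ w.o.p. Let $\R^B$ be the space of vectors supported on the set $B$ in \eqref{eq:split}, and $P_B$ the projection on it. The next lemma is where $\beta<1/2$ is used. We prove it at the end of the section.

\begin{lemma}\label{lem:gap}
Let $\kappa_0=\exp(-(\log n)^{5/6})$. W.o.p., $|A^0v|\ge\kappa_0|v|$ for all $v\in\R^B$.
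\end{lemma}

We now construct $u$. For deterministic $\Theta\ge1$, write $H\prec_u\Theta$ if $\int(|H|-n^\eps\Theta u)_+$ is negligible for each $\eps>0$. Combining a splitting such as \eqref{eq:split} with integration by parts is a known route to total variation bounds \cite{BC}. Here the directions missing from the splitting are supplied by random phases.

\begin{lemma}\label{lem:smooth}
There is a smooth, compactly supported, invariant $u\ge0$ such that $\E F(x)-\int Fu$ is negligible, uniformly over invariant $F$ with $|F|\le1$, and the following hold.
\begin{enumerate}
\item[(i)] For each fixed $d$, $\partial_{v_1}\cdots\partial_{v_d}u\prec_u1$, uniformly over unit vectors $v_1,\dots,v_d$.
\item[(ii)] Let $V$ be a smooth $\mathcal G$-equivariant vector field. Suppose $|V|+\|\nabla V\|_{\mathrm{HS}}$ is at most $n^C$ everywhere and is $O_\prec(\Theta)$ at $x$. Then $\dv(uV)\prec_u\Theta$.
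\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vartheta\in\R^m$ be an independent standard Gaussian vector. Let $\mathcal R\in\mathcal G$ multiply each $z_k$ by $e^{i\vartheta_k}$, and put $X=\mathcal Rx$. Given $(a,B)$, the vector $X$ is a smooth function of $G=(\xi,\vartheta)$. Its Jacobian matrix is
\[
\mathsf J=\mathcal R\,[\,\mathsf D\ \ (A^0)^T\,],\qquad \mathsf D=\operatorname{diag}\big(\sigma\one_{\{j\notin B\}}/(1+\xi_j^2)\big).
\]
By Lemma \ref{lem:gap}, w.o.p.\ every $v\in\R^n$ satisfies
\[
\kappa_0|P_Bv|\le|A^0v|+(\log n)|P_{B^c}v|,\qquad |P_{B^c}v|\le C(\log n)^2|\mathsf Dv|.
\]
So w.o.p.\ $G$ lies in the compact set $\mathcal K(a,B)$ defined by
\[
\|G\|_\infty\le\log n,\qquad \max_k|z_k(x)|\le\log n,\qquad \mathsf J\mathsf J^T\ge\kappa_0^4 .
\]
Mollify the indicator of a small neighbourhood of $\mathcal K$ with a product kernel. This gives a function $0\le\chi\le1$ which equals $1$ near $\mathcal K$, vanishes at distance $n^{-3}$ from $\mathcal K$, and has polynomially bounded derivatives of each fixed order. On its support the three bounds hold up to a factor $2$. From now on the norms $\|\cdot\|_{j,q}$ include the average over $(a,B)$. The derivatives of $\chi$ vanish w.o.p., so $\|\chi\|_{j,q}\le2$.

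For a matrix valued function $\mathsf M$ of $G$, put
\[
[\mathsf M]_j^2=\sup_{|v|=1}\sum_{i_1,\dots,i_j}|(\partial_{i_1}\cdots\partial_{i_j}\mathsf M)v|^2 .
\]
The product rule gives $[\mathsf M\mathsf M']_j\le\sum_i\binom ji[\mathsf M]_i[\mathsf M']_{j-i}$. By differentiating $\mathsf M\mathsf M^{-1}$, we see in the same way that $[\mathsf M^{-1}]_j$ is bounded by a polynomial in $[\mathsf M^{-1}]_0,[\mathsf M]_1,\dots,[\mathsf M]_j$.

The matrices $\mathcal R,\mathcal R^T,\mathsf D$ are block diagonal in fixed orthonormal bases, with each block depending on its own variable. So their norms $[\cdot]_j$ are bounded. The matrix $A^0=A^0(x)$ is linear in $x$, and $x_i$ is a function of $\xi_i$ with bounded derivatives. Moreover,
\[
\sum_i|A^0(e_i)v|^2\le|v|^2,\qquad \sum_i|A^0(e_i)^Ty|^2=2|y|^2 .
\]
Hence $[A^0]_j$ and $[(A^0)^T]_j$ are bounded for $j\ge1$. It follows that the right inverse $U=\mathsf J^T(\mathsf J\mathsf J^T)^{-1}$ of $\mathsf J$ satisfies $[U]_j\le n^{o(1)}$ on the support of $\chi$, for each fixed $j$.

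Put $H_0=\chi$ and $H_l=\nabla^*(H_{l-1}Uv_l)$. By Result \ref{res:meyer} and induction, $\|H_l\|_{j,q}\le n^{o(1)}$ for all fixed $l,j,q$. Integration by parts gives
\[
\E[\chi\,(\partial_{v_1}\cdots\partial_{v_d}F)(X)]=\E[H_dF(X)].
\]
Thus all derivatives of the compactly supported measure $\E[\chi\one_{\{X\in\cdot\}}]$ are finite measures. So it has a smooth density $u_0$, and
\[
\int\big(|\partial_{v_1}\cdots\partial_{v_d}u_0|-n^\eps u_0\big)_+\le\E\big(|H_d|-n^\eps\chi\big)_+ .
\]
The right side is negligible, because $\chi=1$ w.o.p.\ and $q$ is arbitrary. For $\dv(u_0V)$, replace $H_d$ by $\nabla^*(\chi UV(X))$, whose $L^q$ norms are at most $n^{o(1)}\Theta$. Finally let $u$ be the average of $u_0$ over $\mathcal G$. Both estimates pass to $u$ by convexity, and $\int Fu=\E[\chi F(x)]$ for invariant $F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Take $u$ from Lemma \ref{lem:smooth}. Fix a small $\eps>0$, and now put $\eta=n^{-\eps}$ and $M=\eta^{-1/2}$. Fix an integer $K\ge2$ with $M\eta^K\le1/n$. Say that a property of $z\in\R^n$ is \emph{typical} if it fails only on a set of negligible $u$-mass. Invariant properties which hold w.o.p.\ for $x$ are typical. If $H\prec_u\Theta$, then $|H|\le M\Theta u$ is typical.

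\medskip\noindent\textbf{Step 1. Smoothness on small cubes.}
For a set $T\subset\{1,\dots,m\}$ of size $K+1$, let $Q_T$ be the cube $[-\eta,\eta]^{2K+2}$ in the coordinates $(z_k)_{k\in T}$. Multi-indices $\alpha$ refer to these coordinates. We claim that typically, for all $T$,
\begin{equation}\label{eq:cube}
\sup_{z+Q_T}|\partial^\alpha u|\le CMu(z),\qquad 1\le|\alpha|\le K+1 .
\end{equation}
Let $R_T(z)$ be the average over $z+Q_T$ of $\sum_{|\alpha|\le3K+3}(|\partial^\alpha u|-Mu)_+$. Its integral is negligible, so typically $R_T(z)\le u(z)$ for all $T$. The embedding $W^{2K+2,1}\subset L^\infty$ on the cube gives
\[
\sup_{z+Q_T}|\partial^\alpha u|\le C\Big(M\sup_{z+Q_T}u+R_T(z)\Big).
\]
Since $M\eta\to0$, the case $|\alpha|=1$ implies $\sup_{z+Q_T}u\le2u(z)$. This proves \eqref{eq:cube}.

\medskip\noindent\textbf{Step 2. The gradient is nearly a piecewise polynomial.}
Write $r_k=|z_k|$ and
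\[
\varphi_k=\partial_{r_k}\log u+r_k/\rho .
\]
Cover $[0,\log n]$ by the bins $J_b=[b\eta,(b+1)\eta)$, and let $n_b=m\gamma\{|z|\in J_b\}$. If $n_b\le1/\eta$, then typically $J_b$ contains at most $C/\eta$ of the $r_k$, each with $|\varphi_k|\le CM$. Hence
\begin{equation}\label{eq:bin}
\sum_{k:\,r_k\in J_b}\varphi_k^2\le CM^2\eta^{-2}.
\end{equation}
We shall show that \eqref{eq:bin} is also typical when $n_b>1/\eta$. Cut such a bin into $2K+1$ equal parts. By Lemma \ref{lem:local}(iv), typically each part contains between $cn_b$ and $Cn_b$ of the $r_k$. Choose one $r_k$ in each of the $K$ even-numbered parts, and call these points nodes. Let $\pi_b$ be the polynomial of degree less than $K$ with $\pi_b(r_k)=\varphi_k$ at the nodes.

Let $T$ consist of the indices of the nodes and one more $k$ with $r_k\in J_b$. With the phases and all other coordinates fixed, $u$ is a symmetric function of $(r_k)_{k\in T}\in J_b^{K+1}$. So its Taylor polynomial of degree $K$ at the centre of this cube is symmetric. It is therefore a polynomial in the power sums $\sum_{k\in T}r_k^j$, $1\le j\le K$. By the chain rule, its gradient at the given point has the form $(\pi(r_k))_{k\in T}$ for a single polynomial $\pi$ of degree less than $K$. By \eqref{eq:cube}, this gradient differs from that of $u$ by at most $CM\eta^Ku(z)\le Cu(z)/n$.

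Thus the $\varphi_k$, $k\in T$, are within $C/n$ of the values of the polynomial $\pi(r)/u(z)+r/\rho$. The nodes are $c\eta$-separated, so this polynomial is within $C/n$ of $\pi_b$ on $J_b$. We conclude that
\begin{equation}\label{eq:poly}
|\varphi_k-\pi_b(r_k)|\le C/n\qquad\text{whenever }r_k\in J_b .
\end{equation}

\medskip\noindent\textbf{Step 3. The polynomials are small.}
Let $y=r/\eta-b$, and fix a smooth $\omega$ which is positive on $(0,1)$ and zero elsewhere. For $0\le j<K$ let $h(r)=\omega(y)y^j$. Let $V$ have the component $h(r_k)z_k/r_k$ in the $k$-th plane, and no components along $z_0,z_*$. Then
\[
\frac{\dv(uV)}u=\sum_kh(r_k)\varphi_k+\sum_k\Big(h'(r_k)+\frac{h(r_k)}{r_k}-\frac{r_kh(r_k)}\rho\Big).
\]
Lemma \ref{lem:smooth}(ii) applies with $\Theta=\eta^{-1}\sqrt{n_b}$, so the left side is typically at most $M\Theta$ in modulus. To the last sum we apply Lemma \ref{lem:local}(iii), separately for $h'+h/r$ and for $rh$. Both functions are $O(1/\eta)$. The main terms cancel, because
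\[
\int_0^\infty\Big(h'+\frac hr-\frac{rh}\rho\Big)re^{-r^2/2\rho}dr=\int_0^\infty\big(hre^{-r^2/2\rho}\big)'dr=0 .
\]
By \eqref{eq:poly}, typically $|\sum_k\omega(y_k)y_k^j\pi_b(r_k)|\le CM\Theta$ for all $j<K$.

Let $\|\pi_b\|$ be the Euclidean norm of the coefficients of $\pi_b$ in the variable $y$. We can form $cn_b$ disjoint sets of nodes, and therefore
\[
cn_b\|\pi_b\|^2\le\sum_k\omega(y_k)\pi_b(r_k)^2\le CM\Theta\|\pi_b\| .
\]
So $\|\pi_b\|\le CM\eta^{-1}n_b^{-1/2}$, which with \eqref{eq:poly} proves \eqref{eq:bin}.

Summing over the bins, typically $\sum_k\varphi_k^2\le\eta^{-5}$. The vector with coordinates $(0,z_*,z_1,\dots,z_m)$ is normal to the sphere, and $u$ does not depend on the phases. Hence, typically,
\[
|\nabla^\Sigma u|^2/u^2\le(\partial_{z_*}\log u+z_*/\rho)^2+\sum_k\varphi_k^2\le\eta^{-6}.
\]
By Lemma \ref{lem:smooth}(i), the integral of $|\nabla u|$ over a set of negligible $u$-mass is negligible. So $\int|\nabla^\Sigma u|\le2n^{3\eps}$. As $\eps$ is arbitrary, the lemma follows.
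\end{proof}

It remains to prove Lemma \ref{lem:gap}. We combine nets with small ball estimates, as in the theory of least singular values \cite{RV08}. The small ball estimate loses one dimension for each nearly null direction of $A^1$ on $\R^B$. We therefore treat $A^0$ and $A^1$ together, and show that the number of such directions decreases from scale to scale.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
\textbf{Step 1. Properties of $B$.}
Fix $\beta'\in(\beta,1/2)$, and put $\hat b_k=n^{-1}\sum_j(\one_{\{j\in B\}}-\beta)e^{2\pi ijk/n}$. The following hold w.o.p.
\begin{enumerate}
\item[(a)] $|B|\le\beta'n$.
\item[(b)] $\sum_{k\bmod n}|\hat b_k|^4\le C/n$.
\item[(c)] $|P_{B^c}v|\ge|v|/\log n$ if $v$ has at most $n/\log^5n$ nonzero Fourier coefficients.
\end{enumerate}
Property (a) is Hoeffding's inequality. For (b), $\|\hat b\|_4$ is a convex $n^{-1/2}$-Lipschitz function of the indicators with mean $O(n^{-1/4})$, so Talagrand's concentration inequality applies. For (c), use Result \ref{res:rip} with $r=\lfloor n/2\rfloor$. W.o.p.\ no index is drawn more than $\log n$ times. The set of drawn indices and $B^c$ are both uniform given their sizes, so they can be coupled with the first inside the second whenever (a) holds. From now on we condition on $(a,B)$ satisfying (a)--(c).

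Fix $\varsigma\in(0,1/4)$ with $2\beta'/(1-\varsigma)<1-4\varsigma$, and put $s_0=n/\log^6n$. For $\Omega\subset\{1,\dots,m\}$, let $\Pi_\Omega$ be the projection which keeps $z_0,z_*$ and the $z_k$ with $k\in\Omega$. Let $\ell(\Omega)$ be the number of eigenvalues above $1-\varsigma$ of $P_B\Pi_\Omega P_B$, or equivalently of $\Pi_\Omega P_B\Pi_\Omega$. For $|\Omega|\ge s_0$,
\begin{equation}\label{eq:ell}
\ell(\Omega)\le|\Omega|\min\big\{1-4\varsigma,\ C\sqrt{|\Omega|/n}\big\}.
\end{equation}
Indeed, $\Pi_\Omega$ has constant diagonal, so $\Tr(P_B\Pi_\Omega)\le\beta'(2|\Omega|+2)$. This gives the first bound. In the complex Fourier basis the entries of $P_B-\beta$ have moduli $|\hat b_{k-l}|$. By (b) and Cauchy--Schwarz in each row, $\|\Pi_\Omega(P_B-\beta)\Pi_\Omega\|_{\mathrm{HS}}^2\le C|\Omega|^{3/2}n^{-1/2}$. This gives the second.

\medskip\noindent\textbf{Step 2. A counting estimate.}
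Fix $K\ge2/\varsigma$, and define
\[
i_0=\Big\lfloor\frac{\log\log n}{6\log K}\Big\rfloor,\qquad \delta_i=\exp\big(-K^i\sqrt{\log n}\big)\quad(0\le i\le2i_0).
\]
Then $\delta_{2i_0}\ge\kappa_0$. For a unit vector $v\in\R^B$ let $\Omega_i(v)=\{k:|z_k(v)|\ge\delta_i/\sqrt n\}$. We have $|v-\Pi_{\Omega_i(v)}v|\le\delta_i$, so (c) forces $|\Omega_i(v)|\ge s_0$.

For $i<2i_0$ and $\Omega\subset\Omega'$ with $|\Omega|\ge s_0$, the \emph{class} $(i,\Omega,\Omega')$ consists of the unit vectors $v\in\R^B$ with $\Omega_i(v)=\Omega$ and $\Omega_{i+1}(v)=\Omega'$. Write $\delta=\delta_i$ and $\kappa=\delta_{i+1}=\delta^K$. The class lies within $\kappa/\sqrt\varsigma$ of the span of the top $\ell(\Omega')$ eigenvectors of $P_B\Pi_{\Omega'}P_B$. So it contains a $C\kappa$-net $\mathcal N$, depending only on $B$, with at most $(3/\kappa)^{\ell(\Omega')}$ points.

Fix $\iota\in\{0,1\}$ and $v\in\mathcal N$. For $k\in\Omega$ we have $(A^\iota v)_k=|z_k(v)|\langle x,t_k\rangle$, where $t_k$ is a unit vector in the $k$-th plane determined by $v$ and $\iota$. Let $\mathcal T$ be the span of these $t_k$. Let $\df(v)$ be the largest dimension of a subspace of $\mathcal T$ on which $|P_{B^c}y|\le\delta|y|$. Call $v$ \emph{active} if $|A^\iota v|\le\kappa\log^2n$. In that case
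\begin{equation}\label{eq:active}
|P_{\mathcal T}x|\le\sqrt n\,\kappa\delta^{-1}\log^2n .
\end{equation}
There is a subspace of $\mathcal T$ of dimension $d=|\Omega|-\df(v)$ on which all singular values of $P_{B^c}$ exceed $\delta$. The $x_j$, $j\notin B$, are independent with bounded densities. By Result \ref{res:rv}, the projection of $x$ on that subspace has density at most $(C/\delta)^d$. Since $d\le|\Omega|$ and $|\Omega|\ge s_0$, a $d$-dimensional ball of radius $\sqrt n$ has volume at most $(\log n)^{C|\Omega|}$. Hence
\[
\Prob(v\text{ is active})\le\kappa^{|\Omega|-\df(v)}\delta^{-2|\Omega|}(\log n)^{C|\Omega|}.
\]
There are at most $(\log n)^{Cs}$ classes with $|\Omega'|=s$. Moreover $\delta^{-2}\le\kappa^{-\varsigma}$ and $\log n=\kappa^{-o(1)}$. Markov's inequality and a union bound now show that w.o.p., for all classes and both values of $\iota$,
\begin{equation}\label{eq:count}
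\sum_{v\in\mathcal N\text{ active}}\kappa^{\df(v)}\le\kappa^{(1-\varsigma)|\Omega|-\ell(\Omega')-o(|\Omega'|)}.
\end{equation}
The rest of the proof is deterministic, given \eqref{eq:count} and $\|A^\iota\|\le\log n$. Note that if a member $v$ of a class has $|A^\iota v|\le\kappa$, then its nearest net point is active.

\medskip\noindent\textbf{Step 3. Nearly null vectors use many frequencies.}
Since $\mathcal T$ lies in the range of $\Pi_\Omega$, we have $\df(v)\le\ell(\Omega)$. If a class has an active net point, \eqref{eq:count} and \eqref{eq:ell} therefore give
\[
(1-\varsigma)|\Omega|\le\big(C\sqrt{|\Omega'|/n}+o(1)\big)|\Omega'| .
\]
So there is a constant $\alpha>0$ such that, for these classes, $|\Omega'|\le\alpha n$ implies $|\Omega'|\ge K^{40}|\Omega|$. If a unit vector $v\in\R^B$ has $|A^\iota v|\le\delta_{i_0}$, this applies to its class for every $i<i_0$. Since $K^{40i_0}s_0>n$, we obtain
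\begin{equation}\label{eq:spread}
|\Omega_{i_0}(v)|>\alpha n\qquad\text{whenever }|A^\iota v|\le\delta_{i_0}.
\end{equation}

\medskip\noindent\textbf{Step 4. Descent.}
Let $d_i$ be the largest dimension of a subspace of $\R^B$ on which $A^0$ or $A^1$ has norm at most $\delta_i$. We claim that an active net point $v$ of a class with $i\ge1$ satisfies
\begin{equation}\label{eq:def}
\df(v)\le d_{i-1}+o(n).
\end{equation}
By \eqref{eq:active}, only $o(n)$ indices $k\in\Omega$ have $|\langle x,t_k\rangle|>\delta$. So there is a subspace of $\mathcal T$, of dimension at least $\df(v)-o(n)$, which is orthogonal to the corresponding $t_k$ and on which $|P_{B^c}y|\le\delta|y|$. For $y\in\mathcal T$, the coordinate $(A^1y)_k$ equals $\langle y,t_k\rangle\langle x,t_k\rangle$ if $k\in\Omega$, and vanishes otherwise. On our subspace, therefore, $|A^1y|\le\delta|y|$ and
\[
|A^1P_By|\le\delta(1+\log n)|y|\le\delta_{i-1}|P_By| .
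\]
As $P_B$ is injective there, \eqref{eq:def} follows.

Fix an integer $Q$ with $\alpha(1+\varsigma)^Q>1$. Suppose $i_0\le j\le2i_0-Q-1$ and $d=d_{j+Q+1}\ge1$. Take a subspace of dimension $d$, and a value of $\iota$, as in the definition of $d_{j+Q+1}$. By \eqref{eq:spread}, each of its unit vectors belongs to a class with
\[
j<i\le j+Q,\qquad |\Omega|>\alpha n,\qquad |\Omega'|\le(1+\varsigma)|\Omega| .
\]
There are at most $C^n$ classes, so one of these contains a fraction $C^{-n}$ of the unit sphere of the subspace. A ball of radius $C\kappa$ covers a fraction at most $C^d\kappa^{d-1}$. Hence this class has at least $C^{-n}\kappa^{1-d}=\kappa^{-d+o(n)}$ active net points. By \eqref{eq:count}, \eqref{eq:def} and \eqref{eq:ell},
\[
d_j-d+o(n)\ge\big(1-\varsigma-(1-4\varsigma)(1+\varsigma)\big)|\Omega|\ge2\varsigma\alpha n .
\]
Thus $d_{j+Q+1}\le\max\{0,d_j-\varsigma\alpha n\}$ in all cases. Since $i_0\to\infty$, iteration gives $d_{2i_0}=0$. This proves Lemma \ref{lem:gap}.
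\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Corollary \ref{cor}}\label{sec:rest}

We return to the original entries. We shall use that, given $z_0(x^*)$, $z_*(x^*)$ and $\rho(x^*)>0$, the vector $(I_k(x^*))_k$ is uniform on a simplex of dimension $m-1$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) With probability tending to one, $\rho(x)>0$ and at most $m-2$ entries lie outside the countable set of atoms. The map $\Lambda$ is Lipschitz. So $\Lambda(x)$ then lies in a fixed $\sigma$-compact set of Hausdorff dimension at most $m-2$. For fixed $z_0,z_*$, the map $(\sqrt{I_k})_k\mapsto\Lambda$ is a similarity on each of finitely many regions. Hence, on the event $\rho(x)>0$, $\Lambda(x^*)$ almost surely avoids that set.

(ii) Let $n$ be odd and $y=x/|x|$, with $y=0$ if $x=0$. By the trace formula (see \cite{AS17,MS}),
\[
\Gamma(x):=\frac{n\Tr(RC_n^4)}{(\Tr RC_n^2)^2}=\sum_{i+j\equiv k+l\ (\mathrm{mod}\ n)}y_iy_jy_ky_l .
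\]
For $x\ne0$, the terms with $\{i,j\}=\{k,l\}$ add up to $2-\sum_jy_j^4$. The others are $O(n^3)$ monomials with four distinct indices, and $O(n^2)$ monomials $y_i^2y_ky_l$ with distinct indices and $2i\equiv k+l$. By exchangeability, their second moments are $O(n^{-4})$ and $O(n^{-3})$ respectively. By symmetry of the signs, each is orthogonal to all but boundedly many others. Therefore
\[
\Gamma(x)=2-\sum_jy_j^4+O_P(n^{-1/2}).
\]
The assumptions give $|x|^2=O_P(n)$ and $n^{-3/8}\max_j|x_j|\to\infty$ in probability. So $\sqrt n(\Gamma(x)-2)\to-\infty$ in probability. On the other hand $z_0=O_P(1)$, and hence
\[
\Gamma(x^*)=\frac{n\sum_kI_k(g)^2}{2(\sum_kI_k(g))^2}+O_P(n^{-1})=2+O_P(n^{-1/2}).
\]
As $\Gamma$ is a function of $\Lambda$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{thm:main} we may replace $x$ by $x^*$. Part (i) is then immediate.

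For (ii), note that $\sum_kI_k/m\to1$ in probability. So the conditional density of any fixed number of the $I_k$ converges locally uniformly to a product of standard exponential densities. This gives the Poisson limit, by convergence of the conditional factorial moments. The eigenvalues $z_0,z_*$ are asymptotically normal and do not affect the limit.

With probability tending to one, neither these two eigenvalues nor the gap at zero produce a gap of order $n^{-2}$. The other gaps are $1+o_P(1)$ times those of $m$ independent points with density $2te^{-t^2}$ on $(0,\infty)$. The expected number of pairs of such points within distance $s/n^2$ tends to
\[
\frac s4\int_0^\infty4t^2e^{-2t^2}dt=s\sqrt{\pi/128}.
\]
The Poisson limit theorem for close pairs \cite{SB} completes the proof of (ii).

For (iii), the law of $(x_1+x_2,x_1^2+x_2^2)$ has an absolutely continuous component. By Prokhorov's theorem (see \cite{BC}), $n^{-1/2}\sum_j(x_j,x_j^2-1)$ then converges to its Gaussian limit in total variation. Hence $R_n=\sqrt n(\rho-1)$ converges in total variation to $N(0,\E x_1^4-1)$ for $x^*$, and to $N(0,2)$ for $g$. Also $z_0$ and $z_*$ converge in total variation, so $\phi(z_0)$ and $\phi(z_*)$ are $O_P(1)$. It remains to study
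\[
W_n=n^{-1/2}\sum_{k\le m}\big(h(I_k)-\E h(\zeta)\big).
\]
Put $b=\Cov(h(\zeta),\zeta)$. For $g$, the classical central limit theorem gives $(W_n,R_n)\to(W+bR/2,R)$ in law. Here $W$ and $R$ are independent centred Gaussian variables with variances $(\Var h(\zeta)-b^2)/2$ and $2$.

The conditional law of $W_n$ given $R_n$ is the same for $x^*$ and for $g$. Choose a continuous compactly supported $\mathcal L$ such that $\mathcal L\cdot N(0,2)$ is within $\eps$ of $N(0,\E x_1^4-1)$ in total variation. For bounded continuous $F$,
\[
\E F(W_n(x^*))=\E[F(W_n(g))\mathcal L(R_n(g))]+O(\eps)+o(1).
\]
Let $n\to\infty$ and then $\eps\to0$. We find that $W_n(x^*)$ converges in law to $W+bR'/2$, where $R'\sim N(0,\E x_1^4-1)$ is independent of $W$. This limit has the stated variance.
\end{proof}

\end{document}
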